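\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\title{ILO: Interpolated Latent Objectives Are Rate-Optimal\\ for Heterogeneous Multi-Agent Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-agent reinforcement learning~(MARL), heterogeneous agents can be trained on personal mixtures of $K$ shared latent objectives. We determine how large $K$ must be for these mixtures to reproduce every agent's incentives. The answer depends on the order of interaction and can be far below the rank of the rewards. Our construction, \textbf{I}nterpolated \textbf{L}atent \textbf{O}bjectives~(\textbf{ILO}), represents every polymatrix game exactly with two objectives, and every game with $d$-wise interactions with $d$ objectives, which is optimal. Its mixing weights do not depend on the game. For large games with $r$ orders of smoothness, we prove that the optimal error is $\Theta_r(K^{-r})$ at every population size $N\ge 2K$, whereas splitting the agents into $K$ teams gives $\Theta(1/K)$ for every $r$. For infinitely smooth games, mixed membership thus reduces the number of objectives needed for accuracy $\varepsilon$ from $\Theta(1/\varepsilon)$ to $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The lower bound uses one symmetric game that defeats all real weights and objectives of any magnitude. When the agents jointly control a state, directly fitted critics keep the rate $K^{-r}$, while fixed latent rewards achieve only $\Theta(1/K)$.
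\end{abstract}

\section{Introduction}

A MARL system with $N$ different reward functions appears to need $N$ different critics. Latent Objective Discovery~(LOD), proposed by \citet{sun2025}, keeps only $K$ shared objectives $F=(F_1,\dots,F_K)$ and trains agent $i$ on the mixture $\gamma_i^\top F$, where $\gamma_i$ is a probability vector. LOD obtains the weights and objectives from a rank-$K$ factorization of the observed rewards, and $K$ is tuned for each task.

\medskip\noindent\textbf{Limitations of Existing Views of Shared Objectives.} Factorizing the rewards asks for more than the actors need. In a one-state game, an agent's policy gradient ignores any term that does not depend on its own action, so its mixture only has to match its reward up to such a term. Game theory uses this freedom in two cases. A single objective gives potential games and their approximate versions \citep{monderer1996,candogan2013,guo2023,guo2026}. Several objectives, with each agent assigned to exactly one, give the multipotential games of \citet{monderer2007}. To our knowledge the mixed case has not been studied, although it is what distinguishes LOD from clustering. We therefore ask:
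\begin{center}
\textit{How many latent objectives does it take to give every agent the right incentives,\\ and how many does mixed membership save over hard teams?}
\end{center}

\noindent\textbf{Our Contribution: Optimal Rates via Interpolated Latent Objectives~(ILO).} We let the objectives be the coefficients of a polynomial, which each agent evaluates at its own point. An interaction among $d$ agents constrains this polynomial at only $d$ points, whatever the size of the population. Most of the work goes into showing that no other choice of weights has a better rate. Our results are the following.
\begin{itemize}
\item Games with $d$-wise interactions need exactly $d$ objectives in the worst case. Hard teams can need $N$ objectives already for $d=2$ (Theorem~\ref{thm:exact}).
\item For $r$-smooth games, the optimal worst-case error lies between $\frac16(10K)^{-r}$ and $(2e/K)^r$ for all $r\le K\le N/2$. For hard teams it lies between $1/(6K)$ and $1/K$ (Theorem~\ref{thm:rate}).
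\item In Markov games, the rate $K^{-r}$ is attained by latent rewards under decoupled dynamics, and by directly fitted critics under smoothly coupled dynamics. In the coupled case, no fixed latent rewards beat the rate $1/K$ (Theorem~\ref{thm:markov}).
\end{itemize}
Appendix~\ref{app:related} discusses related work and the origins of the tools we use.

\section{Our Method: Interpolated Latent Objectives~(ILO)}

\noindent\textbf{Preliminaries.} A game has agents $\cN=\{1,\dots,N\}$, a finite joint action space $\cA=\prod_i\cA^i$, and utilities $u_i:\cA\to\R$. We treat this one-state case first and add dynamics in Theorem~\ref{thm:markov}. For $S\subseteq\cN$ and $a,\tilde a\in\cA$, the mixed difference of a function $f$ is
\[
\Delta_Sf(a,\tilde a)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f(\tilde a^U,a^{-U}),
\qquad \|\Delta_Sf\|=\max_{a,\tilde a}|\Delta_Sf(a,\tilde a)|.
\]
We write $i$ for $\{i\}$, so $\Delta_iu_i$ is the gain of agent $i$ from a unilateral deviation.

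\subsection{Framework: Matching Incentives with Mixed Objectives}

\textbf{Incentive Error.} Let $\Gamma\in\R^{N\times K}$ have rows $\gamma_i^\top$, and let $F:\cA\to\R^K$. Define
\begin{equation}\label{eq:err}
\err(u;\Gamma,F)=\max_{i\in\cN}\|\Delta_i(u_i-\gamma_i^\top F)\|,
\qquad \cE_K(u)=\inf_{\Gamma,F}\ \err(u;\Gamma,F).
\end{equation}
The error is zero exactly when the mixtures give every agent its true policy gradient at every joint policy, under tabular parametrization. If the error is $\varepsilon$, every counterfactual advantage is correct to within $\varepsilon$, and every Nash equilibrium of the mixtures is an $\varepsilon$-equilibrium of $u$.

Let $\cE_K^{\rm team}(u)$ be the same infimum with each $\gamma_i$ a standard basis vector. Our upper bounds use probability vectors $\gamma_i$, as LOD requires. Our lower bounds on $\cE_K$ allow all real weights.

\medskip\noindent\textbf{A Motivating Example.} In the three-agent matching pennies game of \citet{jordan1993}, the actions are signs and $u=(a^1a^2,\ a^2a^3,\ -a^3a^1)$. These rewards are linearly independent, and no two agents can share a single objective. Now take
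\[
F_1=a^1a^2+2a^2a^3,\qquad F_2=-a^1a^2-a^3a^1.
\]
Give $F_1$ to agent 1, $F_2$ to agent 3, and $\frac12(F_1+F_2)=a^2a^3-\frac12a^3a^1$ to agent 2. Each agent receives its own utility plus a term it cannot affect, so the error is zero.

\subsection{Reward Decomposition and Interpolation}\label{sec:ilo}

\textbf{Fixed Weights.} Choose integers $1\le r\le K\le N$. Split the agents into $M=\lfloor K/r\rfloor$ blocks of size at most $n=\lceil N/M\rceil$. Each block receives $r$ objectives, and unused objectives are set to zero. The agents of a block $B$ receive distinct nodes $t_i\in\{1/n,2/n,\dots,1\}$. Agent $i$ puts the Bernstein weights
\begin{equation}\label{eq:weights}
\binom{r-1}{k}t_i^k(1-t_i)^{r-1-k},\qquad k=0,\dots,r-1,
\end{equation}
on the objectives of its block, and zero on the others. These weights form a probability vector.

\medskip\noindent\textbf{Interpolated Objectives.} Fix a reference action $o\in\cA$. Define the commuting operators $E_jf(a)=f(o^j,a^{-j})$ and $D_j=I-E_j$. For $S\subseteq B$, let $\Pi_S=\prod_{j\in S}D_j\prod_{j\in B\setminus S}E_j$, so that $\sum_{S\subseteq B}\Pi_S=I$. Form the polynomial
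\begin{equation}\label{eq:poly}
p_B(t;a)=\sum_{\substack{S\subseteq B\\1\le|S|\le r}}\ \sum_{l\in S}(\Pi_Su_l)(a)\prod_{j\in S\setminus l}\frac{t-t_j}{t_l-t_j}.
\end{equation}
It has degree at most $r-1$ in $t$. The objectives of $B$ are its $r$ coefficients in the Bernstein basis, so $\gamma_i^\top F(a)=p_B(t_i;a)$ for $i\in B$. The next bound is proved in Appendix~\ref{app:remainder}.

\begin{Proposition}[Interpolation Remainder]\label{prop:remainder}
For every game, block $B$ and agent $i\in B$,
\[
\|\Delta_i(u_i-\gamma_i^\top F)\|\le\sum_{T\subseteq B\setminus i,\ |T|=r}\|\Delta_{T\cup i}\,u_i\|.
\]
\end{Proposition}

\subsection{Algorithm}\label{sec:algorithm}

Since the weights do not depend on the game, one matrix $\Gamma$ serves the games $Q^\pi(s,\cdot)=(Q_i^\pi(s,\cdot))_{i\in\cN}$ for all states $s$ and product policies $\pi$ of a Markov game. The corresponding critics $\hat Q(s,a)\in\R^K$ can be fitted without first learning $N$ critics. Let $D_i^\pi f=f-\E_{\tilde a^i\sim\pi^i(\cdot|s)}f(s,\tilde a^i,a^{-i})$, so that $A_i^\pi=D_i^\pi Q_i^\pi$ is the counterfactual advantage \citep{foerster2018}.
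\begin{enumerate}
\item Collect on-policy samples $(s,a)$ and returns $G_i$ with $\E[G_i\mid s,a]=Q_i^\pi(s,a)$.
\item Minimize $L(\hat Q)=\sum_i\E\big(G_i-\gamma_i^\top D_i^\pi\hat Q(s,a)\big)^2$.
\item Update actor $i$ with the advantage $\gamma_i^\top D_i^\pi\hat Q$.
\end{enumerate}
Under the sampling distribution, $D_i^\pi$ is an orthogonal projection. Hence $L(\hat Q)$ equals $\sum_i\E(A_i^\pi-\gamma_i^\top D_i^\pi\hat Q)^2$ plus a constant. Theorem~\ref{thm:markov}(b) therefore bounds the root mean squared advantage error of the population minimizer.

\section{Theoretical Results}

We use two separate conditions on a game, one for exact representation and one for approximation. All proofs are in Appendix~\ref{app:proofs}.

\begin{Assumption}[Order $d$]
$\Delta_Su_i=0$ whenever $i\in S$ and $|S|>d$.
\end{Assumption}
This holds if each $u_i$ is a sum of terms involving at most $d$ agents each. Polymatrix games have order $2$, on any interaction graph.

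\begin{Assumption}[$r$-smoothness]
$\|\Delta_{T\cup i}\,u_i\|\le N^{-|T|}$ for all $i$ and all $T\subseteq\cN\setminus i$ with $0\le|T|\le r$.
\end{Assumption}
For $r=1$, this says that deviation gains are at most $1$ and that one opponent changes them by at most $1/N$, as in the Lipschitz games of \citet{azrieli2013}. Larger $r$ corresponds to $r$ bounded derivatives in a mean field (Section~\ref{sec:examples}).

\begin{Theorem}[Exact representation]\label{thm:exact}
Let $2\le d\le N$. With $K=r=d$, ILO has zero error on every game of order $d$. Some game of order $d$ has $\cE_{d-1}(u)>0$. Some game of order $2$ has $\cE_K^{\rm team}(u)>0$ for every $K<N$.
\end{Theorem}

\begin{Theorem}[Optimal approximation rate]\label{thm:rate}
Let $1\le r\le K\le N/2$. With suprema over all $r$-smooth finite games with $N$ agents,
\[
\frac16\Big(\frac1{10K}\Big)^r\le\sup_u\cE_K(u)\le\Big(\frac{2e}{K}\Big)^r,
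\qquad
\frac1{6K}\le\sup_u\cE_K^{\rm team}(u)\le\frac1K.
\]
ILO achieves the upper bound on $\cE_K$ with
\begin{equation}\label{eq:size}
\max_{k,a}|F_k(a)|\le\frac{4rN}{K}\Big(1+\frac{8r\log(eN)}{K}\Big)^{r-1}.
\end{equation}
The lower bound on $\cE_K$ holds for a symmetric game whose action set depends only on $K$.
\end{Theorem}

In particular, learning $\Gamma$ cannot improve the worst-case rate. The gain over teams does not come from huge objectives either. By Lemma~\ref{lem:size}, the binary game $u_i=a^i$ already forces $\max|F_k|\ge N/(8K)$ for probability weights and error at most $1/2$. So for fixed $r$, Eq.~\ref{eq:size} is optimal up to logarithmic factors.

The difficulty in the lower bound is that it must not vanish as $N\to\infty$. An obstruction supported on $K+1$ agents gives only $O_K(N^{-r})$. For teams, one can walk all members of a team around a cycle of improvements, but generic weights leave no two agents with a common objective. We replace the cycle by the rotation group $SO(K+1)$. The agents occupy points on the equator of a sphere, placed according to their weights, and each is rewarded for moving toward the north pole. Averaged over rotations, the mixtures give zero net incentive in this direction, while every true incentive is positive.

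\begin{Corollary}[Infinitely smooth games]\label{cor:smooth}
Let $N\ge2K$. Over games that are $r$-smooth for all $r$,
\[
\frac{(2eK)^{-K}}{4\sqrt{K+1}}\le\sup_u\cE_K(u)\le\frac1{K!}.
\]
For large populations and $\varepsilon\to0$, the number of objectives necessary and sufficient for error $\varepsilon$ is therefore $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ with mixed membership, and $\Theta(1/\varepsilon)$ with hard teams.
\end{Corollary}

Now consider a finite Markov game with rewards $R^i\in[0,1]$, transition kernel $P$ and discount factor $\beta\in(0,1)$. It is \emph{decoupled} if each agent controls its own independent Markov chain $s^i$ with a policy that observes only that chain. Its rewards then form a game $R$ in which the action of agent $i$ is $(s^i,a^i)$.

A general Markov game is \emph{$r$-smooth} if every $R(s,\cdot)$ is $r$-smooth and $\sum_{s'}|\Delta_SP(s'|s,\cdot)|\le2N^{-|S|}$ pointwise for $1\le|S|\le r+1$. The \emph{critic error} of weights $\Gamma$ and critics $\hat Q^\pi$ is $\sup_{\pi,s}\err(Q^\pi(s,\cdot);\Gamma,\hat Q^\pi(s,\cdot))$, where $\pi$ ranges over stationary product policies.

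\begin{Theorem}[Markov games]\label{thm:markov}
Let $1\le r\le K\le N$.
\begin{enumerate}
\item[(a)] In a decoupled game, replacing $R^i$ by $\gamma_i^\top F$ alters the gain from any unilateral change of policy by at most $\err(R;\Gamma,F)/(1-\beta)$.
\item[(b)] In an $r$-smooth Markov game, the ILO weights admit critics with critic error at most $(2e/K)^r/(1-\beta)$.
\item[(c)] Suppose the critics must be the action-value functions of latent rewards $F(s,a)$ that do not depend on $\pi$. If $N\ge16K$, the optimal worst-case critic error over $r$-smooth Markov games lies between $\beta/(32K)$ and $5/((1-\beta)K)$.
\end{enumerate}
\end{Theorem}

LOD combines mixed critics with a decomposition of the rewards. Parts (b) and (c) show that, when the state is jointly controlled, the reward decomposition is what limits the rate.

\section{Examples}\label{sec:examples}

\noindent\textbf{Cooperative Navigation.} Suppose that robots move independently under local policies and that $R^i=C+\sum_{j\ne i}c_{ij}$. Here $C$ is any shared coverage reward, and $c_{ij}$ is the penalty that $i$ pays for being close to $j$. No symmetry is assumed, so the rewards can have rank $N$. Set
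\[
p(t)=C+\sum_{i\ne j}c_{ij}\frac{t-t_j}{t_i-t_j},\qquad F=(p(0),p(1)),\qquad\gamma_i=(1-t_i,t_i).
\]
Then $R^i-\gamma_i^\top F$ does not involve robot $i$. By Theorem~\ref{thm:markov}(a), the value functions of two latent rewards give all $N$ policy gradients exactly.

\medskip\noindent\textbf{Heterogeneous Mean-Field Rewards.} Let $u_i=f_i\big(a^i,\frac1N\sum_{j\ne i}\phi_{ij}(a^j)\big)$, where each $\phi_{ij}$ has a range of diameter at most $1$ in a normed space. Suppose $f_i$ and its first $r$ derivatives in the second argument are bounded by $1/2$. Writing differences as integrals of derivatives shows that $u$ is $r$-smooth, in any dimension. If this holds for all $r$, ten mixed objectives give error below $3\times10^{-7}$. Ten teams can leave error $1/60$ in an infinitely smooth game.

\section{Conclusion and Limitations}

We determined the number of latent objectives needed to reproduce the incentives of heterogeneous agents. Mixed membership has the same worst-case rate as hard teams on Lipschitz games. Each further order of smoothness gains a power of $K$, and fixed weights attain the optimal rate.

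These results concern representation. We ran no experiments, and we make no claim about sample complexity or the convergence of the actors. Since two objectives already encode all polymatrix games, a small $K$ does not by itself make equilibria easy to find. The bounds in Theorem~\ref{thm:rate} differ by a factor exponential in $r$. Its lower bound on $\cE_K$ uses an action set that grows with $K$, and the optimal rate for binary actions remains open.

\appendix

\section{Related Work}\label{app:related}

\textbf{Sharing among Heterogeneous Agents.} The model of mixed objectives and critics is due to \citet{sun2025}, whose analysis assumes a rank-$K$ factor model for the rewards. We make no rank assumption. Hard clustering of agents is used for parameter sharing by \citet{christianos2021}. The freedom to add terms that an agent cannot affect underlies difference rewards and counterfactual baselines \citep{wolpert2001,foerster2018}.

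\medskip\noindent\textbf{Potential Games and Their Extensions.} The closest earlier notion is the $K$-potential game of \citet{monderer2007}, which in our notation means $\cE_K^{\rm team}(u)=0$. The quantity $\cE_1^{\rm team}$ is the distance to potential games studied by \citet{candogan2013}. \citet{guo2023} extend it to Markov games, and \citet{guo2026} show that its vanishing in the large-population limit corresponds to the conditions for a potential mean field game. Those approximation results use one potential, so they are informative when interactions are nearly symmetric. Theorem~\ref{thm:rate} permits arbitrary asymmetry, and for $r\ge2$ its rate is better than any multipotential approximation can guarantee.

\medskip\noindent\textbf{Tools.} Decomposing a game by sets of active agents follows \citet{ui2000} and \citet{sandholm2010}. A potential exists when the active agents of each component have equal payoffs. We interpolate their payoffs instead, as in the polynomial codes of \citet{reed1960}. The closed-walk argument for teams is that of \citet{monderer1996}. The main lower bound uses the normalization of \citet{forster2002}. Its determinantal weights, and the Cauchy--Binet computations for them, come from volume sampling \citep{avron2013,derezinski2017}.

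\section{Theoretical Results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:remainder}}\label{app:remainder}

Evaluate Eq.~\ref{eq:poly} at $t=t_i$. If $i\in S$, the inner sum equals $\Pi_Su_i$. If $i\notin S$, it does not depend on $a^i$, because $\Pi_S$ contains the factor $E_i$. Up to a function of $a^{-i}$, the residual $u_i-\gamma_i^\top F$ therefore equals $\sum_{S\ni i,\,|S|>r}\Pi_Su_i$.

Group these sets by the set $T$ of the $r$ smallest elements of $S\setminus i$. Each agent $j\ne i$ of $B$ beyond $\max T$ may or may not belong to $S$, and so contributes $D_j+E_j=I$. The sum becomes
\[
\sum_{T\subseteq B\setminus i,\ |T|=r}D_i\prod_{j\in T}D_j\prod_{\substack{j\in B\setminus(T\cup i)\\ j<\max T}}E_j\ u_i.
\]
When $a^i$ changes, the change in the term indexed by $T$ is a value of $\Delta_{T\cup i}\,u_i$. \qed

\subsection{Auxiliary Results}

\begin{Theorem}[\citealp{forster2002}]\label{thm:forster}
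Let $\gamma_1,\dots,\gamma_N\in\R^K$, with $N\ge K$, be distinct vectors of which any $K$ are linearly independent. There is an invertible matrix $A$ such that the unit vectors $c_i=A\gamma_i/|A\gamma_i|$ satisfy
\begin{equation}\label{eq:iso}
\sum_{i=1}^Nc_ic_i^\top=\frac NK I.
\end{equation}
\end{Theorem}

\begin{Lemma}[Hard teams]\label{lem:team}
There is a game of order $2$, $r$-smooth for all $r$, with $\cE_K^{\rm team}(u)\ge(\lceil N/K\rceil-1)/(3N)$ for every $K$.
\end{Lemma}
\begin{proof}
Take rock--paper--scissors with $a^i\in\mathbb Z_3$ and $u_i=\frac1{3N}\sum_{j\ne i}\rho(a^i-a^j)$, where $\rho(0)=0$ and $\rho(\pm1)=\pm1$. A nonzero mixed second difference of $\rho(a^i-a^j)$ has the form $\pm(2\rho(z)-\rho(z+1)-\rho(z-1))=\pm3\rho(z)$. Also $\|\Delta_iu_i\|\le2/3$, and higher differences vanish. This gives smoothness.

Some team has $h\ge\lceil N/K\rceil$ members. Start all agents at $0$. Move the members one at a time to $1$, then one at a time to $2$, and then back to $0$. In each of these $3h$ moves, the mover gains $1/(3N)$ against each teammate. Each member's gains against outsiders sum to zero, and so do the changes in the team's objective. The average error per move is thus $(h-1)/(3N)$.
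\end{proof}

\begin{Lemma}[Magnitude of the objectives]\label{lem:size}
Let $F:\{0,1\}^N\to\R^K$ and $v_i=\gamma_i^\top F$. If $v_i(1,y^{-i})-v_i(0,y^{-i})\ge1/2$ for all $i$ and $y$, then $\max_{i,y}|v_i(y)|\ge N/(8K)$.
\end{Lemma}
\begin{proof}
Without changing $v=\Gamma F$, we may assume that $\Gamma$ has at most $K$ columns and that they are orthonormal. Then $\sum_i|\gamma_i|^2\le K$ and $|F|=|v|\le\sqrt N\max|v_i|$.

Let $\Psi$ be the standard normal distribution function. Let $\bar F(z)=\E F(y)$, where the bits $y^i$ are independent with means $\Psi(\gamma_i^\top z)$. The chain rule gives
\[
\operatorname{div}\bar F(z)=\sum_i\Psi'(\gamma_i^\top z)\,\E[v_i(1,y^{-i})-v_i(0,y^{-i})]\ge\frac12\sum_i\Psi'(\gamma_i^\top z).
\]
Let $z$ be a centered Gaussian vector with covariance $\frac NKI$. Then $\E\Psi'(\gamma_i^\top z)=(2\pi(1+\frac NK|\gamma_i|^2))^{-1/2}$. By Jensen's inequality, the average of these numbers is at least $(4\pi)^{-1/2}>1/4$. Gaussian integration by parts and $\E|z|\le\sqrt N$ now yield
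\[
\frac N8\le\E\operatorname{div}\bar F(z)=\frac KN\,\E[z^\top\bar F(z)]\le K\max_{i,y}|v_i(y)|.\qedhere
\]
\end{proof}

\subsection{The Lower Bound for Arbitrary Weights}\label{app:lower}

\textbf{The Game.} Fix $K\le m\le N-1$ and $\tau\in(0,1)$. Let $\mathcal L$ be a finite $\tau$-net of the unit sphere of $\R^K$, consisting of unit vectors. Let $\mathcal X$ be a finite $\tau^2$-net of the ball of radius $2$ in $\R^{K+1}$. Agent $j$ chooses a \emph{label} $b_j\in\mathcal L$ and a \emph{position} $x_j\in\mathcal X$. For $|S|=m$, put
\[
\kappa=\binom{N-1-K}{m-K}^{-1}\Big(\frac KN\Big)^K,\qquad
W_S=\kappa\det\Big(\sum_{j\in S}b_jb_j^\top\Big),\qquad
Y_S=\sum_{j\in S}b_jx_j^\top\in\R^{K\times(K+1)}.
\]
With $\sgn0=0$, define the symmetric game
\begin{equation}\label{eq:game}
u_i=\sum_{S\subseteq\cN\setminus i,\ |S|=m}W_S\ \sgn\det\begin{pmatrix}Y_S\\x_i^\top\end{pmatrix}.
\end{equation}
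Each group $S$ fits an oriented hyperplane to its positions, and agent $i$ is paid for lying on the positive side.

\begin{Proposition}\label{prop:lower}
Let $p=(m-K)/(N-1-K)$, with $p=0$ if $m=K$. There is a value of $\tau$, depending only on $K$ and $m$, for which the game in Eq.~\ref{eq:game} satisfies
\begin{align}
\|\Delta_{T\cup i}\,u_i\|&\le2\Big(\frac{2eK}{N}+2p\Big)^{|T|}\quad\text{for all $i$ and }T\subseteq\cN\setminus i,\label{eq:smooth}\\
\cE_K(u)&\ge\sigma:=\Big(1-\frac KN\Big)\sqrt{\frac{m-K+1}{m+1}}.\label{eq:gap}
\end{align}
\end{Proposition}

\begin{proof}
\textbf{Step 1: Smoothness.} Fix $i$ and any labels. In this step all sets lie in $\cN\setminus i$. For $|J|=K$, let $w_J=(K/N)^K\det(b_J)^2$, where $b_J$ has columns $b_j$, $j\in J$. We claim that
\begin{equation}\label{eq:marginal}
\sum_{J\supseteq U}w_J\le(eK/N)^{|U|}\qquad\text{for every }U.
\end{equation}
The sum is zero if the labels in $U$ are dependent. Otherwise let $h=|U|\le K$, and let $H$ give orthonormal coordinates of the projection onto their orthogonal complement. The labels are unit vectors, so $\det(b_J)^2\le\det(Hb_{J\setminus U})^2$. The Cauchy--Binet formula and the AM--GM inequality for eigenvalues give
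\[
\sum_{J\supseteq U}\det(b_J)^2\le\det\Big(\sum_{j}Hb_j(Hb_j)^\top\Big)\le\Big(\frac N{K-h}\Big)^{K-h},
\]
where the last two expressions are read as $1$ when $h=K$. Since $(K/(K-h))^{K-h}\le e^h$, Eq.~\ref{eq:marginal} follows.

Cauchy--Binet also gives $W_S=\binom{N-1-K}{m-K}^{-1}\sum_{J\subseteq S}w_J$. Thus $W_S$ is the weight of $S$ when one picks $J$ with weight $w_J$ and adds $m-K$ further agents uniformly at random. The added agents include $l$ specified agents with probability at most $p^l$. Summing over $U=J\cap T$, we get
\[
\sum_{S\supseteq T}W_S\le\sum_{U\subseteq T}(eK/N)^{|U|}p^{|T\setminus U|}=(eK/N+p)^{|T|}.
\]
The operator $\Delta_{T\cup i}$ annihilates the terms of Eq.~\ref{eq:game} with $S\not\supseteq T$ and evaluates the remaining sum at $2^{|T|+1}$ joint actions. This proves Eq.~\ref{eq:smooth}.

\medskip\noindent\textbf{Step 2: A family of policies.} Let $c_1,\dots,c_N$ be any unit vectors satisfying Eq.~\ref{eq:iso}. Write a rotation $\Omega\in SO(K+1)$ as
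\[
\Omega=\begin{pmatrix}Z\\w^\top\end{pmatrix},\qquad Z\in\R^{K\times(K+1)},\qquad\text{and set }z_j=Z^\top c_j.
\]
Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\R^{K+1}$. Agent $j$ plays the label nearest to $c_j$ and the position nearest to $z_j+\tau\xi_j$, with ties broken in a fixed order. Denote this random joint action by $a$, and put $\eta_j=w^\top\xi_j$.

For any $f:\cA\to\R$, the expectation $\E_\xi f(a)$ is a Gaussian convolution of a bounded function, and hence is smooth in $(z_1,\dots,z_N)$. Its derivative as $z_i$ moves in the direction $w$ is $\tau^{-1}\E_\xi[\eta_if(a)]$.

\medskip\noindent\textbf{Step 3: The mixed incentives average to zero.} We claim that for every $F:\cA\to\R^K$ and Haar-distributed $\Omega$,
\begin{equation}\label{eq:identity}
\sum_{i=1}^N\E_\Omega\E_\xi\big[\eta_i\,c_i^\top F(a)\big]=0.
\end{equation}
Fix $k\le K$. Multiply $\Omega$ on the left by the rotation of coordinates $k$ and $K+1$ that replaces row $Z_k$ by $Z_k\cos\theta+w^\top\sin\theta$. At $\theta=0$, each $z_i$ has velocity $c_i(k)w$. By invariance of Haar measure, $\E_\Omega\E_\xi F_k(a)$ does not depend on $\theta$. Differentiating gives $\sum_ic_i(k)\E_\Omega\E_\xi[\eta_iF_k(a)]=0$. Summing over $k$ proves Eq.~\ref{eq:identity}.

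\medskip\noindent\textbf{Step 4: Every true incentive is positive.} We claim that, for $\tau$ small enough in terms of $K$ and $m$,
\begin{equation}\label{eq:signal}
\E_\xi[\eta_iu_i(a)]\ge\sigma/\sqrt{2\pi}\qquad\text{for all $i$, all $\Omega$ and all $(c_j)$ as in Step 2.}
\end{equation}
Fix $i$ and $S$. Let $C_S=\sum_{j\in S}c_jc_j^\top$ and, when $C_S$ is invertible, $\ell_S=c_i^\top C_S^{-1}c_i$. The contribution of $S$ to the left side of Eq.~\ref{eq:signal} is $\kappa g_\tau$, where
\[
g_\tau=\det\Big(\sum_{j\in S}b_jb_j^\top\Big)\ \E_\xi\Big[\eta_i\sgn\det\begin{pmatrix}Y_S\\x_i^\top\end{pmatrix}\Big].
\]
This is a function of $\Omega$ and the $m+1$ unit vectors $(c_j)_{j\in S\cup i}$. These range over a compact set that does not depend on $N$. We show that on this set $g_\tau$ converges uniformly, as $\tau\to0$, to the continuous function
\[
g_0=\sqrt{2/\pi}\ \det(C_S)\,(1+\ell_S)^{-1/2},\qquad\text{with $g_0=0$ if $C_S$ is singular.}
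\]
By compactness, it suffices to prove convergence along every sequence in which $\tau\to0$ and the parameters converge. If the limiting $C_S$ is singular, the first factor of $g_\tau$ tends to zero and the second is bounded. Otherwise fix $\xi$. For small $\tau$, the point $z_j+\tau\xi_j$ lies in the ball of radius $2$, so
\[
\Omega x_j=\big(c_j+O(\tau),\ \tau\eta_j+O(\tau^2)\big),\qquad b_j=c_j+O(\tau).
\]
Multiply the matrix on the right by $\Omega^\top$, which has determinant $1$, and divide its last column by $\tau$. This gives
\[
\frac1\tau\det\begin{pmatrix}Y_S\\x_i^\top\end{pmatrix}\longrightarrow
\det\begin{pmatrix}C_S&\sum_{j\in S}c_j\eta_j\\c_i^\top&\eta_i\end{pmatrix}=\det(C_S)\,\zeta,
\qquad\zeta=\eta_i-c_i^\top C_S^{-1}\sum_{j\in S}c_j\eta_j.
\]
The pair $(\eta_i,\zeta)$ is centered Gaussian with $\E\zeta^2=1+\ell_S$ and $\E\eta_i\zeta=1$. Hence $\zeta\ne0$ almost surely, and $\E[\eta_i\sgn\zeta]=\sqrt{2/\pi}\,(1+\ell_S)^{-1/2}$. Dominated convergence, with dominating function $|\xi_i|$, gives the required limit.

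Next we sum the limits over $S$. By Cauchy--Binet and Eq.~\ref{eq:iso},
\[
\kappa\sum_S\det C_S=\Big(\frac KN\Big)^K\sum_{J\not\ni i}\det(c_J)^2=\det\Big(I-\frac KNc_ic_i^\top\Big)=1-\frac KN,
\]
where $J$ ranges over $K$-subsets of $\cN$. The same sum over all $J$ equals $1$, so the sets $J\ni i$ contribute $K/N$. For invertible $C_S$ we have $\ell_S\det C_S=\det C_{S\cup i}-\det C_S$, and this difference is nonnegative for every $S$. Each $J\ni i$ lies in $S\cup i$ for $\binom{N-K}{m-K+1}$ sets $S$. Therefore
\[
\kappa\sum_{S:\,\det C_S>0}\ell_S\det C_S\le\frac{\binom{N-K}{m-K+1}}{\binom{N-1-K}{m-K}}\cdot\frac KN=\Big(1-\frac KN\Big)\frac K{m-K+1}.
\]
So the mean of $\ell_S$, with weights proportional to $\det C_S$, is at most $K/(m-K+1)$. The function $(1+\ell)^{-1/2}$ is convex and decreasing, so Jensen's inequality gives $\kappa\sum_Sg_0\ge2\sigma/\sqrt{2\pi}$.

Finally,
\[
\kappa\binom{N-1}m=\Big(\frac KN\Big)^K\binom{N-1}K\Big/\binom mK\le e^K,\qquad\sigma\ge(K+1)^{-3/2}.
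\]
Choose $\tau$ so that $e^K\sup|g_\tau-g_0|\le(K+1)^{-3/2}/\sqrt{2\pi}$. This choice does not involve $N$, and it yields Eq.~\ref{eq:signal}.

\medskip\noindent\textbf{Step 5: Conclusion.} Suppose $\err(u;\Gamma,F)<\varepsilon$. For fixed $F$ the error is continuous in $\Gamma$, so after a small perturbation we may assume that Theorem~\ref{thm:forster} applies. Replacing $\gamma_i$ by $A\gamma_i$ and $F$ by $A^{-\top}F$ leaves the mixtures unchanged. Each $\gamma_i$ is now a positive multiple of a unit vector $c_i$, and Eq.~\ref{eq:iso} holds.

By Eq.~\ref{eq:identity}, there are $i$ and $\Omega$ with $\E_\xi[\eta_i\gamma_i^\top F(a)]\le0$. Condition on $(\xi_j)_{j\ne i}$. The residual $u_i-\gamma_i^\top F$ then lies in an interval of length $\varepsilon$, and $\eta_i$ is still standard normal. Subtracting the midpoint of that interval, we obtain
\[
\frac\sigma{\sqrt{2\pi}}\le\E_\xi\big[\eta_i(u_i-\gamma_i^\top F)(a)\big]\le\frac\varepsilon2\,\E|\eta_i|=\frac\varepsilon{\sqrt{2\pi}}.
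\]
This proves Eq.~\ref{eq:gap}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

For a game of order $d$ and $r=d$, every term in Proposition~\ref{prop:remainder} vanishes. The game in Eq.~\ref{eq:game} with $m=K=d-1$ has order $d$, and $\cE_{d-1}(u)>0$ by Eq.~\ref{eq:gap}. The last claim follows from Lemma~\ref{lem:team}. \qed

\subsection{Proof of Theorem~\ref{thm:rate} and Corollary~\ref{cor:smooth}}

\textbf{Upper Bounds.} Here we only need $r\le K\le N$. We have $n-1\le N/M$ and $rM\ge K/2$. Proposition~\ref{prop:remainder} gives
\begin{equation}\label{eq:upper}
\err(u;\Gamma,F)\le\binom{n-1}rN^{-r}\le\frac1{r!\,M^r}\le\Big(\frac e{rM}\Big)^r\le\Big(\frac{2e}K\Big)^r.
\end{equation}
With $r=1$, the weights define hard teams and $1/(r!\,M^r)=1/K$. With $r=K$, this bound is $1/K!$.

\medskip\noindent\textbf{Magnitude.} Write $t-t_j=-t_j(1-t)+(1-t_j)t$ and $1=(1-t)+t$. In a product of $r-1$ such factors, the coefficient of $t^k(1-t)^{r-1-k}$ has absolute value at most $\binom{r-1}k$. The Bernstein coefficients of the product are therefore at most $1$ in absolute value.

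For $l\in S$, smoothness gives $|\Pi_Su_l|\le N^{-(|S|-1)}$. Also $n\le4rN/K$, so
\[
\sum_{j\in B\setminus l}\frac1{N|t_l-t_j|}\le\frac{2n\log(eN)}N\le x:=\frac{8r\log(eN)}K.
\]
Eq.~\ref{eq:poly} now yields $|F_k|\le n\sum_{h=0}^{r-1}x^h/h!\le n(1+x)^{r-1}$, which implies Eq.~\ref{eq:size}.

\medskip\noindent\textbf{Lower Bounds.} Let $N\ge2K$. Lemma~\ref{lem:team} gives team error at least $\frac13(\frac1K-\frac1N)\ge\frac1{6K}$.

For $\cE_K$, apply Proposition~\ref{prop:lower} with $m=2K-1$. Then $p\le2K/N$ and $\sigma\ge1/(2\sqrt2)>1/3$. Since $2e+4<10$, Eq.~\ref{eq:smooth} gives $\|\Delta_{T\cup i}\,u_i\|\le2(10K/N)^{|T|}$. Dividing the game by $2(10K)^r$ makes it $r$-smooth and leaves $\cE_K\ge\frac16(10K)^{-r}$.

For the corollary, take $m=K$. Then $p=0$, $\sigma\ge1/(2\sqrt{K+1})$, and the differences with $|T|>K$ vanish. Dividing by $2(2eK)^K$ makes the game $r$-smooth for all $r$ and gives the stated bound. Both bounds in the corollary have the form $\exp(-K\log K+O(K))$, which yields the asymptotic number of objectives. \qed

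\subsection{Proof of Theorem~\ref{thm:markov}}

\textbf{(a)} At each time the pairs $(s^j,a^j)$ are independent, and changing $\pi^i$ changes only the law of the $i$-th pair. The expectation of $R^i-\gamma_i^\top F$ therefore changes by at most $\err(R;\Gamma,F)$. Summing with weights $\beta^t$ proves the claim.

\medskip\noindent\textbf{(b)} For $1\le|S|\le r+1$, the signed measure $\Delta_SP(\cdot|s,\cdot)$ has total mass zero. Hence every function $V$ of the state satisfies
\begin{equation}\label{eq:osc}
\Big\|\Delta_S\sum_{s'}P(s'|s,\cdot)V(s')\Big\|\le N^{-|S|}(\max V-\min V).
\end{equation}
Since $0\le V_i^\pi\le1/(1-\beta)$, the Bellman equation shows that $(1-\beta)Q^\pi(s,\cdot)$ is $r$-smooth. Apply Eq.~\ref{eq:upper} for each $s$ and $\pi$, with the same weights.

\medskip\noindent\textbf{(c)} For the upper bound, apply ILO with $r=1$ to each $R(s,\cdot)$. The residual reward $R^i-\gamma_i^\top F$ has unilateral differences at most $1/K$. Since $|F_k|\le\lceil N/K\rceil\le2N/K$, its range has length at most $5N/K$. The Bellman equation for this residual and Eq.~\ref{eq:osc} bound the critic error by
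\[
\frac1K+\frac{5\beta}{(1-\beta)K}\le\frac5{(1-\beta)K}.
\]

For the lower bound, use actions in $\{0,1\}$ and states $s_0,s_1,\bot$. From $s_0$, the game moves to $s_1$ with probability $\frac1N\sum_ja^j$, and to $\bot$ otherwise. At $s_1$, agent $i$ earns $a^i$ and the game moves to $\bot$, which is absorbing. All other rewards are zero. This Markov game is $r$-smooth for every $r$.

Suppose that $\Gamma$ and latent rewards $F$ have critic error $\varepsilon$. We may assume $\varepsilon\le1/2$. Put $v_i(y)=\gamma_i^\top(F(s_1,y)-F(s_1,0))$. The error bound at $s_1$ gives the hypothesis of Lemma~\ref{lem:size}, so $\max_{i,y}|v_i(y)|\ge N/(8K)$.

Consider the policy that plays $y$ at $s_1$ and $0$ elsewhere. At $s_0$, switch $a^i$ from $0$ to $1$ while the others play $0$. The residual $Q_i^\pi-\gamma_i^\top\hat Q^\pi$ changes by $\frac\beta N(y^i-v_i(y))$ plus a constant that does not depend on $y$. Comparing with $y=0$ gives $|v_i(y)|\le1+2\varepsilon N/\beta$. For $N\ge16K$, it follows that
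\[
\varepsilon\ge\frac\beta2\Big(\frac1{8K}-\frac1N\Big)\ge\frac\beta{32K}.
\]
This completes the proof. \qed

\end{document}
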